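# Early Exit under a Hard Batch Budget: How Many Passes Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Budgeted Batch Classification, $T$ instances share a fixed amount of computation. Early exit methods such as EERO spend it in one loop over the batch and control the expected cost. We require the budget to hold on every batch, and count the additional errors made relative to the best adaptive use of that budget. Instances are i.i.d. with a known law, and the costs of the heads are fixed. When instances are processed one at a time, the worst-case regret is of order $\sqrt T$ with one visit per instance, of order $\sqrt{\log T}$ with two, and bounded with three. When the batch is processed one layer at a time, we find the rate for every number of sweeps, and bounded regret takes $\log_2\log T+O(1)$ of them. The upper bounds hold for every network, distribution and budget. The matching lower bounds use three equally spaced heads, each a Bayes classifier for its features.

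## 1 Introduction

An early exit network carries classifiers, called heads, at several depths, so that easy instances can leave before the last layer [Teerapittayanon et al., 2016]. In *Budgeted Batch Classification* [Huang et al., 2018], $T$ instances share a budget $B$, and computation saved on one instance can be spent on another.

EERO [Valade et al., 2025] converts $B$ into exit rates by exponential weighting, and converts the rates into thresholds through classification with reject option. Its Algorithm 1 then takes the instances in turn and pushes each through the heads until one accepts it. The analysis compares this procedure with the best single affordable head. It controls rejection probabilities, and hence the expected cost. For that purpose only the ratio $B/T$ matters, as the authors observe in their Remark 3.10.

We ask how far such guarantees can be pushed. We require that the budget is never exceeded, and we compare with the best procedure that meets this requirement. The loop itself then becomes an obstacle that no score, exit rate or calibration sample can remove.

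**Contributions.** We study two ways of returning to the batch. One may process instances individually and *visit* each of them $r$ times. One may also evaluate each layer on many instances simultaneously and *sweep* through the network $r$ times. For an i.i.d. batch with known law, the worst-case expected number of additional errors has the following order.

| | $r=1$ | $r=2$ | fixed $r\ge3$ |
|---|---|---|---|
| $r$ visits | $\sqrt T$ | $\sqrt{\log T}$ | $O(1)$ |
| $r$ sweeps | $\sqrt T$ | $(T\log T)^{1/4}$ | $T^{2^{-r}}(\log T)^{1/2-2^{-r}}$ |

The upper bounds hold for any number of heads, with constants that depend only on their costs. The lower bounds hold for three equally spaced heads. The first column is essentially known from online allocation. Our contributions are:

(i) the exact order $\sqrt{\log T}$ for two visits, which is our main result;

(ii) bounded regret with three visits, without any margin, density or non-degeneracy assumption;

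(iii) the rate for $r$ sweeps, uniformly in $r$ and over all networks.

After discussing earlier work in Section 2, we give the framework and the upper bounds in Section 3 and the lower bounds in Section 4. All proofs are in the Appendix.

## 2 Related work

Confidence thresholds are the usual exit rule, although they can be suboptimal because they ignore what later heads would achieve [Jitkrittum et al., 2023]. We use the index of Gittins [1979] instead. Our reduction in Proposition 3.3 is the prevailing charge argument of Weber [1992]. For budgeted bandits with non-identical arms, constant-factor approximations are known, with and without preemption [Guha and Munagala, 2007, Ma, 2018]. In our setting a constant factor would allow regret linear in $T$. For many identical arms with per-period budgets, Zhang and Frazier [2021] obtain a gap $O(\sqrt T)$ in general and $O(1)$ under a non-degeneracy condition.

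With two heads and one visit, our problem is the multi-secretary problem. Its regret is logarithmic under density conditions [Lueker, 1998] and can be polynomial when the support has gaps [Besbes et al., 2022]. For finite supports it is bounded, with a constant depending on the smallest atom [Arlotto and Gurvich, 2019]. Vera et al. [2021] extend bounded regret to other allocation problems by re-solving, an idea that we also use. An example of Kleinberg [Arlotto and Gurvich, 2019, Lemma 1] gives regret $\sqrt T$ in the worst case, and our one-visit lower bound uses its mechanism. A second visit makes the multi-secretary problem trivial, since all values can then be sorted. With three heads, resumed work reveals new information and has a random cost. We know of no earlier determination of the two-visit rate in this case.

The rates for sweeps come from multistage sampling. Bartroff [2006] studies a drifted Brownian motion that is sampled in stages until it crosses a level $x$. He iterates the map $x\mapsto\sqrt{x\log x}$ and identifies the critical functions $x^{2^{-r}}(\log x)^{1/2-2^{-r}}$. We borrow this iteration for both of our bounds on sweeps. What we add is the reduction from early exit and the uniformity over networks and over $r$.

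## 3 Method

### 3.1 Statistical framework: schedules with a hard budget

Let $(\mathbf X,Y)$ have law $\mathbb P$ on $\mathcal X\times[K]$, and fix a trained network with $M\ge2$ heads. Running it up to head $\ell$ costs $B^\ell$, with $B^1<\dots<B^M$. This reveals a feature vector $Z^\ell=Z^\ell(\mathbf X)$, which includes the earlier features. Head $\ell$ outputs a function $g^\ell$ of $Z^\ell$, and we put
$$A^\ell=\mathbb P(g^\ell=Y\mid Z^\ell).$$
We do not assume that deeper heads are more accurate.

*Step* $\ell$ is the passage from head $\ell$ to head $\ell+1$. It costs $b^\ell=B^{\ell+1}-B^\ell$. Our bounds depend on the network only through
$$\rho=\frac{B^M-B^1}{\min_\ell b^\ell},$$
which equals $M-1$ for equally spaced heads.

The batch consists of $T\ge2$ i.i.d. instances. The budget is $B\ge TB^1$, and $W=B-TB^1$ is the part available for steps. For the upper bounds we choose units so that $B^M-B^1=1$, and we may assume $W\le T$.

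**Definition 3.1.** A *schedule* repeatedly selects an instance and evaluates its next head, until it halts. Its choices may depend on $\mathbb P$, on the features seen so far, and on independent randomness. Every instance must receive head 1, and the total cost must be at most $B$ almost surely. Each instance is classified by its last evaluated head. The *regret* $\mathrm{Reg}$ of a schedule is its expected number of errors minus the infimum of that number over all schedules.

Thus $\mathrm{Reg}/T$ is an excess misclassification risk.

**Definition 3.2.** A *visit* is a maximal string of consecutive evaluations on one instance. An *$r$-visit schedule* visits each instance at most $r$ times, in any order.

A *sweep* consists of $M$ successive calls. Call $\ell$ selects a set of instances at depth $\ell-1$, and evaluates head $\ell$ on all of them before any output is read. An *$r$-sweep schedule* makes at most $r$ sweeps.

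Any version of Algorithm 1 of EERO that keeps its loop and never exceeds $B$ is a one-visit schedule. This holds for any scores and any thresholds, even if they are updated along the batch. Calibration data count as independent randomness.

### 3.2 An exit rule based on ranks

Set $V^M\equiv0$. For $\ell<M$ and a price $\lambda\in\mathbb R$, define, using regular conditional distributions,
$$U^\ell(\lambda)=\mathbb E\big[A^{\ell+1}-A^\ell+V^{\ell+1}(\lambda)\mid Z^\ell\big]-\lambda b^\ell,\qquad V^\ell=\max(U^\ell,0).$$
By backward induction, $U^\ell$ is continuous and strictly decreasing, with a zero $G^\ell\in[-\rho,\rho]$. This is the highest price of computation at which continuing is worthwhile. Let $\Gamma^\ell=\min_{j\le\ell}G^j$, and call step $\ell$ *useful* if $\Gamma^\ell>0$.

As in EERO, we pass the score through a distribution function, here pooled over the heads and weighted by cost. Let $\nu$ be the measure on $(0,\infty)$ given by $\nu(E)=T\sum_\ell b^\ell\,\mathbb P(\Gamma^\ell\in E)$, and let $\theta_{\max}$ be its total mass. Give each instance an independent uniform variable $\xi\in[0,1]$. The *rank* of a useful step is
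$$\Theta^\ell=\nu\big((\Gamma^\ell,\infty)\big)+\xi\,\nu(\{\Gamma^\ell\}).$$
Ranks are nondecreasing along an instance, and the rank of a step is known before the step is taken. For a *level* $\theta\ge0$, the *work of rank at most $\theta$* is
$$q_i(\theta)=\sum_{\ell:\,\Gamma_i^\ell>0}b^\ell\,\mathbf 1\{\Theta_i^\ell\le\theta\}+\frac{(\theta-\theta_{\max})_+}{T},\qquad Q(\theta)=\sum_{i=1}^Tq_i(\theta).$$
The last term of $q_i$ is idle work, which is charged to the budget but computes nothing. By the randomized probability integral transform, ranks have no atoms and $\mathbb EQ(\theta)=\theta$ for all $\theta\ge0$.

A *level schedule* issues requests to bring a set of instances to a level $\theta$, that is, to do all their pending work of rank at most $\theta$. As soon as a piece of work does not fit in the budget, it halts, truncating the current call if there is one. We then call it *exhausted*, and at most one unit of budget is unspent. Head 1 is always evaluated, since its cost is reserved.

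Let $\bar Q(\theta)$ be the work of rank at most $\theta$ that is actually done, and define the *shortfall*
$$\Delta(\theta)=\min\{Q(\theta),W\}-\bar Q(\theta).$$
Let $\kappa$ be the number of instances left between two useful steps of equal rank.

**Proposition 3.3.** *Every level schedule satisfies* $\ \mathrm{Reg}\le\rho\sup_{\theta\ge0}\mathbb E\Delta(\theta)+\mathbb E\kappa$.

The supremum is outside the expectation. A large shortfall is therefore harmless if it affects only a short interval of levels whose location is random.

### 3.3 One instance at a time

**Theorem 3.4.** *There is an absolute constant $C$ such that, for every network, law $\mathbb P$, batch size $T\ge2$ and budget $B\ge TB^1$, there are schedules with one, two and three visits whose regrets are at most*
$$C\rho\sqrt T,\qquad C\rho\sqrt{\log T},\qquad C\rho,$$
*respectively. They run through the batch in the fixed order $1,\dots,T$.*

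The idea is as follows. The ideal level, at which $Q$ reaches $W$, fluctuates on the scale $\sigma=\sqrt{\operatorname{Var}Q(W)}$. A first pass is cautious and leaves a reserve of order $\sigma\sqrt{\log\sigma}$. Spending the reserve locates the ideal level up to an error $y$ of the order of the square root of the reserve. This causes a shortfall $y$, but a fixed level is affected only with probability $O(y/\sigma)$. The loss is $y^2/\sigma\asymp\sqrt{\log\sigma}$. The randomness of the batch thus replaces the usual density assumption.

### 3.4 One layer at a time

Put $t_k=T^{2^{-k}}$ and $L_k=1+\log t_k$, and let
$$\psi_r(T)=t_r\,L_r^{1/2-2^{-r}}.$$

**Theorem 3.5.** *There is an absolute constant $C$ such that, for every network, law $\mathbb P$, $T\ge2$, $B\ge TB^1$ and $r\ge1$, some $r$-sweep schedule has regret at most $C\rho\,\psi_r(T)$.*

**Remark 3.6.** These schedules use $\mathbb P$, and they store the features of paused instances. They describe the limit of unlimited calibration data, and we do not analyze the error from estimating ranks. The lower bounds below hold even when $\mathbb P$ is known.

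## 4 Lower bounds

Both examples have two classes and three heads with costs $B^\ell=\ell$, so $\rho=2$. Each head is a Bayes classifier for its features, so retraining the heads cannot help.

### 4.1 One and two visits

Let $n=\delta\sqrt{T\log T}$ for a small absolute constant $\delta$. Each instance has two *values* $\gamma^1\ge\gamma^2$, drawn as follows.

- The value $\gamma^1$ is $2$ with probability $1/2$, is $1$ with probability $n/T$, and is $0$ otherwise. An instance with $\gamma^1=1$ is a *fork*.
- For a fork, with probability $\sqrt T/n$ the value $\gamma^2$ is uniform on $(0,1)$, and we call it *fractional*. Otherwise it is a fair bit.
- For all other instances, $\gamma^2=0$.

Set $A^1=0.6$ and $A^{\ell+1}=A^\ell+\gamma^\ell/10$. To realize these accuracies, put $m^\ell=2A^\ell-1$ for $\ell\le3$ and $m^4=1$. Let $g^1$ be an independent uniform sign, and let $g^{\ell+1}=g^\ell e^\ell$. Given the values and $g^1$, the $e^\ell$ are independent signs with means $m^\ell/m^{\ell+1}$. Define
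$$Y=g^4,\qquad Z^1=(g^1,\gamma^1),\qquad Z^2=(Z^1,g^2,\gamma^2),\qquad \mathbf X=Z^3=(Z^2,g^3).$$
The means telescope, so $\mathbb P(g^\ell=Y\mid Z^\ell)=A^\ell>1/2$.

Let $H$ be the number of steps in the batch whose value is at least 1. We take $W=\lceil\mathbb EH\rceil$.

**Theorem 4.1.** *There are absolute constants $\delta,c>0$ such that, for all large $T$ and for this network and budget (which depend on $T$), every one-visit schedule has regret at least $c\sqrt T$, and every two-visit schedule has regret at least $c\sqrt{\log T}$.*

A schedule cannot advance many forks on their first visit, because steps of value 2 may still use up the whole budget. It must therefore decide on many fractional steps while the cost of the other forks is still unknown.

### 4.2 Sweeps

Let $Y$ be uniform. Head 1 sees nothing. Head 2 sees an independent fair bit, and also sees $Y$ when that bit is 1. Head 3 always sees $Y$. Take $B=2T$, so that $W=T$.

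**Theorem 4.2.** *There is an absolute constant $c>0$ such that, for this network and budget and for all $T\ge2$ and $r\ge1$, every $r$-sweep schedule has regret at least $c\,\psi_r(T)-1$.*

By Theorems 3.5 and 4.2, bounded worst-case regret takes $\log_2\log T+O(1)$ sweeps.

## 5 Conclusion

Under a hard budget, no procedure with the single loop of EERO can guarantee an excess risk of smaller order than $T^{-1/2}$ over the best schedule. With a known law and fixed head costs, a second loop lowers this to $\sqrt{\log T}/T$, which is optimal for two visits, and a third gives $O(1/T)$. Reaching $O(1/T)$ with batched layers takes an unbounded number of sweeps. We leave open whether the factor $\rho$ is necessary, and how much calibration data is needed to attain these rates.

## Appendix: Proofs

The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. We use three facts.

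**(F1) Increments.** For $\theta\le\theta'$, the increment $q_i(\theta')-q_i(\theta)$ is a nonnegative constant plus a variable in $[0,1]$. Its variance is therefore at most its mean $(\theta'-\theta)/T$.

**(F2) Matching a budget.** Given the history of a schedule, the instances are conditionally independent, because each evaluation is chosen from the past and concerns one instance. Let $P(\theta)$ be the pending work of rank at most $\theta$ in a fixed nonempty set of instances, and let $m(\theta)$ be its conditional mean.

The function $m$ is nondecreasing and right-continuous, and it goes from $0$ to $\infty$. Its jumps are at most 1. Indeed, a larger jump would involve two instances, which would then share a rank with positive conditional probability, whereas such ties have probability zero.

For $w\ge0$, the smallest $\theta$ with $m(\theta)\ge w$ therefore has $m(\theta)\le w+1$. We say that this level *matches* $w$. The error $\zeta=P(\theta)-w$ has conditional variance at most $w+1$. Expanding the fourth moment and applying Bernstein's inequality give, conditionally on the history,
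$$\mathbb E\zeta^4\lesssim(w+1)^2,\qquad \mathbb P(|\zeta|>1+x)\le2\exp\Big(-\frac{x^2}{2(w+1+x)}\Big).\tag{1}$$

**(F3) Binomial tails.** By Stirling's formula, for large $N$ and $0\le x\le N/4$,
$$\mathbb P\big(\mathrm{Bin}(N,1/2)\ge N/2+x\big)\ge c\,e^{-Cx^2/N}.$$

### Proof 1 (Proposition 3.3)

Let $D^\ell=V^\ell(\Gamma^\ell)\ge0$ for $\ell<M$, and let $D^M=0$. Since $\Gamma^\ell\le G^\ell$, we have $D^\ell=U^\ell(\Gamma^\ell)$.

We also have $V^{\ell+1}(\Gamma^\ell)=D^{\ell+1}$. This is clear if $\ell+1=M$ or $\Gamma^{\ell+1}=\Gamma^\ell$. Otherwise $\Gamma^{\ell+1}=G^{\ell+1}<\Gamma^\ell$, and both sides vanish. It follows that
$$A^\ell+D^\ell-\sum_{j<\ell}b^j\Gamma^j$$
is a bounded martingale in $\ell$. Note that $D^1=0$, and that $D^\ell=0$ whenever $\Gamma^\ell<\Gamma^{\ell-1}$. Backward induction gives $V^\ell(\lambda)\le1-A^\ell$ for $\lambda\ge0$, so $D^\ell\le1$ when $\Gamma^\ell\ge0$.

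Take any schedule, and let $\tau_i$ be the final depth of instance $i$. It is a stopping time for the filtration of $(Z_i^\ell)_\ell$ enlarged by the other instances and the independent randomness. By optional stopping, the expected number of correct predictions is
$$\mathbb E\sum_iA_i^{\tau_i}=T\,\mathbb EA^1+\mathbb E\sum_i\sum_{\ell<\tau_i}b^\ell\Gamma_i^\ell-\mathbb E\sum_iD_i^{\tau_i}.$$
For $x>0$ let $\theta_x=\nu((x,\infty))$. Almost surely, the steps with $\Gamma>x$ are the useful steps of rank at most $\theta_x$. For every schedule, the middle term is thus at most $\int_0^\rho\mathbb E\min\{Q(\theta_x),W\}\,dx$.

A level schedule takes only useful steps, so its middle term equals $\int_0^\rho\mathbb E\bar Q(\theta_x)\,dx$, and it has $\sum_iD_i^{\tau_i}\le\kappa$. Subtracting proves the claim. ∎

### Proof 2 (Theorem 3.4)

Requests are served one instance at a time, so $\kappa\le1$. It suffices to bound $\mathbb E\Delta(\theta)$ for each fixed $\theta$. Let $\sigma^2=\operatorname{Var}Q(W)$, so that $\sigma^2\le W\le T$.

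**One visit.** Request level $W$ for the whole batch. If the request is completed, the shortfall is at most the unspent budget. Otherwise it is at most the undone part of the request for $\theta\le W$, and at most 1 for $\theta>W$. Hence $\Delta(\theta)\le|Q(W)-W|+1$, and $\mathbb E\Delta(\theta)\le\sigma+1$.

This proves the first bound. It also proves the other two when $\sigma$ is below any fixed constant. From now on $\sigma$ is large, $L=\log\sigma$, and $o(\cdot)$ refers to $\sigma\to\infty$.

**Anti-concentration.** For all $\theta\ge0$ and $y\ge1$,
$$\mathbb P(|Q(\theta)-W|\le y)\lesssim y/\sigma.\tag{2}$$
To see this, assume $y\le\sigma$ and put $h=|\theta-W|$. By (F1), the standard deviation of $Q(\theta)$ is within $\sqrt h$ of $\sigma$.

If $h\le\sigma^2/4$, this standard deviation is at least $\sigma/2$. The centered summands are bounded by 1, so the Berry–Esseen theorem gives (2). If $h>\sigma^2/4$, the standard deviation is at most $3\sqrt h$ and $y\le h/2$. Chebyshev's inequality then gives the bound $36/h\lesssim\sigma^{-2}$.

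**Rare events.** We project every requested level onto $I=[\theta_-,\theta_+]$, where $\theta_\pm=W\pm\sigma^2$. If the schedule is not exhausted, every instance reaches level $\theta_-$. If it is exhausted, then $\bar Q(\theta_+)\ge W-1$. In both cases
$$\Delta(\theta)\le1+|Q(\theta_-)-W|+|Q(\theta_+)-W|.$$
The right side has $L^2$ norm $O(\sigma^2)$. By Cauchy–Schwarz, an event of probability $O(\sigma^{-4})$ contributes $O(1)$ to $\mathbb E\Delta(\theta)$. On the good events below, the projection has no effect.

**Regularity.** Let $J=\lfloor0.6\log_2\sigma\rfloor$. For $0\le j\le J$, *tail $j$* consists of the last $\lceil2^{-j}T\rceil$ instances. It is a fraction $p_j=(1+o(1))2^{-j}$ of the batch. *Group $j$* is tail $j$ minus tail $j+1$ for $j<J$, and group $J$ is tail $J$.

Let $Q_j$ be the sum of the $q_i$ over tail $j$. Put $\Xi_j(\theta)=Q_j(\theta)-p_j\theta$ and $\Xi=\Xi_0$. For a large absolute constant $C_0$, let $\Omega$ be the event that, for all $j\le J$ and $\theta,\theta'\in I$,
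$$|\Xi_j(W)|\le C_0\sigma\sqrt{2^{-j}L},\qquad|\Xi_j(\theta)-\Xi_j(\theta')|\le C_0\Big(\sqrt{2^{-j}|\theta-\theta'|L}+L\Big).\tag{3}$$
Then $\mathbb P(\Omega^c)\le\sigma^{-4}$. This follows from (F1), Bernstein's inequality and a union bound over a grid of $I$ with $O(\sigma^2)$ points and mesh at most 1. Monotonicity of $Q_j$ handles the levels between grid points. On $\Omega$ we have in particular
$$2^{-j-1}|\theta-\theta'|-CL\le|Q_j(\theta)-Q_j(\theta')|\le2^{1-j}|\theta-\theta'|+CL.\tag{4}$$

**Three visits.** Request for the whole batch, in turn, the levels
$$\theta_1=W-\sigma^{1.1},\qquad\theta_2=W-\Xi(\theta_1)-\sigma^{0.6},\qquad\theta_3=W-\Xi(\theta_2)+\sigma^{0.35}.$$
Each is known once the previous pass is complete. On $\Omega$, successive applications of (3) give $Q(\theta_1)<W$ and
$$\theta_2-\theta_1\sim\sigma^{1.1},\quad W-Q(\theta_2)\sim\sigma^{0.6},\quad\theta_3-\theta_2\sim\sigma^{0.6},\quad Q(\theta_3)-W\sim\sigma^{0.35}.$$
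So two passes are completed and the third is exhausted. We have $\Delta(\theta)=0$ for $\theta\le\theta_2$ and $\Delta(\theta)\le1$ for $\theta\ge\theta_3$. In between, $\Delta(\theta)\le2\sigma^{0.35}$ and $|Q(\theta)-W|\le2\sigma^{0.6}$. By (2),
$$\mathbb E\Delta(\theta)\lesssim1+\sigma^{0.35+0.6-1}\lesssim1.$$

**Two visits: the schedule.** Put $\mu_j=10C_0\sigma\sqrt{2^{-j}L}$ and $\omega_j=2^{-j}\mu_j$. Thus $\mu_J\asymp\sigma^{0.7}\sqrt L$ and $\omega_J\asymp\sigma^{0.1}\sqrt L$.

In the first pass, for $j=0,\dots,J$, bring group $j$ to level
$$\alpha_j=W-\sum_{k<j}(\Xi_k-\Xi_{k+1})(\alpha_k)-\mu_j.$$
The sum is known from the costs paid for the earlier groups. Let $P_j(\theta)$ be the pending work of rank at most $\theta$ in tail $j$ after this pass.

In the second pass, let $w_j$ be the budget left on reaching group $j$. For $j<J$, let $\beta_j$ be the level at which $P_j$ matches $w_j$, put $\zeta_j=P_j(\beta_j)-w_j$, and bring group $j$ alone to level $\beta_j$. Bring group $J$ to level $\beta_J=\alpha_J+3\mu_J$.

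Let $\Omega'$ be the part of $\Omega$ on which $|\zeta_j|\le C_0(\sqrt{w_jL}+L)$ for every $j<J$ that is reached. By (1), and for $C_0$ large enough, its complement has probability $O(\sigma^{-4})$. The next three paragraphs work on $\Omega'$.

**The first pass.** Let $\theta^\circ=W-\Xi(W)$. Then
$$\alpha_j-\theta^\circ+\mu_j=\Xi_j(W)+\sum_{k<j}\big[(\Xi_k-\Xi_{k+1})(W)-(\Xi_k-\Xi_{k+1})(\alpha_k)\big].$$
The first term is at most $\mu_j/10$ in absolute value. If $|\alpha_k-W|\le2\mu_0$ for all $k<j$, the sum is $O(\sqrt{\mu_0L}+JL)=o(\mu_J)$. By induction,
$$\theta^\circ-1.2\mu_j\le\alpha_j\le\theta^\circ-0.8\mu_j.\tag{5}$$
The pass is completed, since it costs at most $Q(\theta^\circ-0.8\mu_J)=W-(0.8+o(1))\mu_J$.

**The second pass.** Put $\beta_{-1}=\theta^\circ$ and $\zeta_{-1}=Q(\theta^\circ)-W=O(\sqrt{\omega_0L})$. We show by induction on $j\le J$ that
$$|\beta_{j-1}-\theta^\circ|\le\sigma^{0.66},\qquad|\zeta_{j-1}|\lesssim\sqrt{\omega_jL}=o(\omega_j).$$
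Assume this for $j$. The budget left after all requests before group $j$ is
$$w_j=P_j(\beta_{j-1})-\zeta_{j-1}.$$
By (3) and (5), $P_j(\beta_{j-1})\le(1.2+o(1))\omega_j$, and group $j$ alone contributes at least $(0.4-o(1))\omega_j$. Hence
$$\omega_j/3\le w_j\le2\omega_j.$$
In particular, group $j$ is reached. If $j<J$, then $|\zeta_j|\lesssim\sqrt{\omega_jL}$, with a constant that does not grow with $j$. Moreover,
$$P_j(\beta_j)-P_j(\beta_{j-1})=\zeta_j-\zeta_{j-1}.$$
Within distance $\mu_J/2$ of $\theta^\circ$, the functions $P_j$ and $Q_j$ have the same increments, by (5). We also have
$$2^j\sqrt{\omega_jL}=2^{j/4}\sqrt{\mu_0L}\lesssim\sigma^{0.65}L^{3/4}=o(\mu_J).$$
So monotonicity and (4) force $\beta_j$ to lie within distance $\mu_J/2$ of $\theta^\circ$, and then give
$$|\beta_j-\beta_{j-1}|\lesssim2^j(|\zeta_j|+|\zeta_{j-1}|+L).\tag{6}$$
Summing a geometric series yields $|\beta_j-\theta^\circ|\lesssim\sigma^{0.65}L^{3/4}$, which closes the induction.

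Finally, $P_J(\beta_J)=(3+o(1))\omega_J>w_J$, so the schedule is exhausted in group $J$.

**The shortfall.** It follows that $\Delta(\theta)$ is at most each of the following:

(a) the undone work of rank at most $\theta$;

(b) one plus the done work of rank above $\theta$.

If $\theta\le\alpha_J$, then (a) is zero. If $\theta\ge\beta_J$, then (b) is one. Otherwise $|Q(\theta)-W|\le C\mu_J$, and group $J$ contributes at most $4\omega_J$ to either quantity.

In this last case, a group $j<J$ contributes to (a) only if $\beta_j<\theta$, and to (b) only if $\beta_j>\theta$. By (4), its contribution is $O(2^{-j}|\beta_j-\theta|+L)$. Use (a) when $\beta_0\ge\theta$ and (b) otherwise. Then group $j$ counts only if $\theta$ lies between $\beta_0$ and $\beta_j$.

Let $E_k$ be the event that group $k$ is reached in the second pass with $w_k\le2\omega_k$. Define
$$d=|\theta-\beta_0|,\qquad R_j=C\sum_{k=0}^j2^k\big(|\zeta_k|\mathbf 1_{E_k}+L\big).$$
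By (6), $|\beta_j-\beta_0|\le R_j$ for $C$ large. On $\Omega'$ we therefore have
$$\Delta(\theta)\lesssim1+\omega_J\mathbf 1\{|Q(\theta)-W|\le C\mu_J\}+\mathbf 1_{E_0}\sum_{j<J}2^{-j}R_j\mathbf 1\{d\le R_j\}.\tag{7}$$

**Taking expectations.** Let $\mathcal H$ be the history after the first pass. It determines $E_0$ and, on $E_0$, the distance $d$. Put $y_j=2^j\sqrt{\omega_j}=2^{j/4}\sqrt{\mu_0}$. By (1) and Minkowski's inequality, $\mathbb E[R_j^4\mid\mathcal H]\lesssim y_j^4$. Hence
$$\mathbb E[R_j\mathbf 1\{d\le R_j\}\mid\mathcal H]\lesssim y_j\min\{1,(y_j/d)^3\}.\tag{8}$$
On $E_0$, we have $|\zeta_0|\le Cy_0$ with conditional probability at least $1/2$. On $\Omega'$, we have $\zeta_0=Q(\beta_0)-W$. For $y_0\le y\le\sigma$, bounds (4) and (2) now give
$$\mathbb P(E_0,\,d\le y)\le2\,\mathbb P(E_0,\,d\le y,\,|\zeta_0|\le Cy_0)\le2\,\mathbb P(|Q(\theta)-W|\le Cy)+O(\sigma^{-4})\lesssim\frac y\sigma.$$
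The resulting bound is trivial for $y>\sigma$. Splitting $d$ into dyadic ranges, the expectation of (8) on $E_0$ is $O(y_j^2/\sigma)$. Since $2^{-j}y_j^2=\mu_j$, bounds (7) and (2) yield
$$\mathbb E\Delta(\theta)\lesssim1+\frac{\omega_J\mu_J}{\sigma}+\sum_{j<J}\frac{\mu_j}{\sigma}\lesssim\sqrt L\le\sqrt{\log T}.\qquad∎$$

### Proof 3 (Theorem 3.5)

We may assume $t_{r-1}\ge2$. Otherwise we use the largest $r'$ with $t_{r'-1}\ge2$, for which $\psi_{r'}\le3\le3\psi_r$.

For a large absolute constant $C_0$, put $v_k=C_0t_kL_k^{1-2^{-k}}$. Then $v_0\ge W$. Since $L_k\le L_{k-1}\le2L_k$ and $L_k\le t_k$,
$$v_k^2/v_{k-1}\ge C_0L_k/4,\qquad C_0L_k\le v_k\le C_0t_k^2.\tag{9}$$

Every request concerns the whole batch. Suppose that sweep $k<r$ starts with a budget $w\le v_{k-1}$. If $w\le v_k$, it takes no step. Otherwise it requests the level matching $w-v_k/2$, with error $\zeta_k$. If $|\zeta_k|>v_k/2$, the schedule halts after this sweep. If not, the request is completed and leaves a budget of at most $v_k$. Sweep $r$ requests the level matching the whole remaining budget.

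Let $\eta$ be the absolute difference between the work in the last request and the budget then available. As in the one-visit case, $\Delta(\theta)\le\eta+1$. Each instance counted by $\kappa$ has an undone step of that request, of cost at least $1/\rho$, so $\kappa\le\rho(\eta+1)$. Proposition 3.3 gives $\mathrm{Reg}\le2\rho(\mathbb E\eta+1)$.

By (1) and (9), the schedule halts at sweep $k<r$ with probability at most $t_k^{-6}$. In that case $\eta\le|\zeta_k|+v_k/2$, a variable with $L^2$ norm $O(t_k^2)$. Early halts therefore contribute $O(\sum_{k<r}t_k^{-1})=O(1)$ to $\mathbb E\eta$. Sweep $r$ contributes $O(\sqrt{v_{r-1}})=O(\psi_r(T))$. ∎

### Proof 4 (Theorem 4.1)

Here "with high probability" means with probability tending to 1 as $T\to\infty$, uniformly over the schedules considered.

Taking a step adds a tenth of its value to the expected number of correct predictions. An unrestricted schedule can evaluate head 1 everywhere and then always take an available step of largest value. Since $\gamma^1\ge\gamma^2$, it collects the $W$ largest values in the batch.

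Thus $\mathrm{Reg}=\mathbb E\Lambda/10$, where $\Lambda$ is the sum of these $W$ values minus the sum of the values taken. Let $x^*\ge0$ be the $W$-th largest value. The first sum equals $Wx^*+\sum(\gamma-x^*)_+$, and at most $W$ steps are taken. Hence
$$\Lambda\ge\sum_{\text{steps taken}}(x^*-\gamma)_++\sum_{\text{steps not taken}}(\gamma-x^*)_+.\tag{10}$$

Let $k=W-H$, and let $m$ be the number of fractional values. If $k\le0$, then $x^*\ge1$. If $1\le k\le m$, then $x^*$ is the $k$-th largest fractional value. If $k>m$, then $x^*=0$.

We have $W\le T/2+2n$ and $m/\sqrt T\to1$ in probability. By the central limit theorem, $k/\sqrt T$ converges in law to $\mathcal N(0,1/4)$. Listed in order of first visit, the instances are still i.i.d.

**One visit.** Condition on the first $\lfloor T/2\rfloor$ instances visited and on the decisions about them, which are final. With probability at least $c$, three things hold for them:

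- their contribution to $H$ is within $\sqrt T$ of its mean;
- they have at most $\sqrt T$ fractional values;
- at least $\sqrt T/12$ of these values lie in $[1/3,2/3]$.

The other instances are independent of them. By the central limit theorem, each of the events $\{k\le0\}$ and $\{k>m\}$ then has conditional probability at least $c$. Each of the values in $[1/3,2/3]$ contributes at least $1/3$ to (10) on one of these two events. So $\mathbb E\Lambda\ge c\sqrt T$.

**Two visits: many forks are postponed.** We may assume $\mathbb E\Lambda\le\sqrt{\log T}$. Call a fork *early* if its first step is taken during its first visit, and *late* otherwise.

Consider the moment at which the first visit of the $\lfloor2T/3\rfloor$-th instance ends. Let $N$ be the number of early forks so far. Let $E$ be the event that at least $T/3-n$ of the visited instances have $\gamma^1=2$. It holds with high probability.

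By (F3), for $\delta$ small, the unvisited instances contain at least $T/6+3n$ values equal to 2 with conditional probability at least $T^{-1/4}$. On $E$ this gives $x^*=2$, and then $\Lambda\ge N$ by (10). Hence
$$\mathbb E[N\mathbf 1_E]\le T^{1/4}\sqrt{\log T}=o(n).$$
With high probability, the visited instances contain $(2/3+o(1))n$ forks. So with high probability at least $n/2$ forks are late.

**Two visits: the cutoff remains uncertain.** For the analysis, once the schedule halts, reveal one by one the values $\gamma^2$ of the forks that never reached head 2. When the value $\gamma^2$ of a late fork is revealed, its second step is taken immediately or never, because no third visit is allowed.

Call the first $\lceil n/4\rceil$ late forks to be revealed *settled*. A fork is known to be late, and is selected, before its value $\gamma^2$ is seen. The settled values are therefore the first terms of an i.i.d. sequence with the law of $\gamma^2$ for a fork.

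Stop when the decision on the last settled fork has been made, or at the end if there are too few late forks. Let $\mathcal G$ be generated by the history up to then, all values $\gamma^1$, and all fractional values with their positions. Let $F$ be the number of forks whose value $\gamma^2$ is neither revealed nor fractional. Given $\mathcal G$, these $F$ values are independent fair bits. With $k_0=\mathbb E[k\mid\mathcal G]$, the conditional law of $k-k_0$ is that of $F/2-\mathrm{Bin}(F,1/2)$.

The following $\mathcal G$-measurable properties hold together with probability at least $c$.

1. $n/5\le F\le2n$ and $m\ge0.9\sqrt T$.
2. Every interval in $(0,1)$ of length $u\ge T^{-1/3}$ contains at most $2u\sqrt T$ fractional values, and at least $u\sqrt T/8$ values of settled forks.
3. $\sqrt T/4\le k_0\le3\sqrt T/4$.

Property 1 holds with high probability, because at least $n/2$ forks are late and $\sqrt T=o(n)$. For property 2, the two counts have means $u\sqrt T$ and, for the first $\lceil n/4\rceil$ terms of the i.i.d. sequence, at least $u\sqrt T/4$. Chernoff's bound and a union bound over intervals with endpoints in $T^{-1}\mathbb Z$ give it with high probability. Property 3 has probability at least $c$, by the limit law of $k$ and the bound $\mathbb E(k-k_0)^2\le n/4=o(T)$.

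Assume these properties. List the fractional values in decreasing order, and let $x_+$ and $x_-$ be those in positions $\lfloor k_0-\sqrt n\rfloor$ and $\lceil k_0+\sqrt n\rceil$. The interval $[x_-,x_+]$ contains more than $2\sqrt n$ values. By property 2, its length $u$ exceeds $\sqrt{n/T}$, which is at least $3T^{-1/3}$. By (F3) and property 1,
$$\mathbb P(x^*\ge x_+\mid\mathcal G)\ge c,\qquad\mathbb P(x^*\le x_-\mid\mathcal G)\ge c.$$
The middle third of the interval contains at least $u\sqrt T/24$ values of settled forks. Whether each of these steps is taken is $\mathcal G$-measurable. Each therefore contributes at least $cu/3$ to the conditional expectation of (10). We conclude that
$$\mathbb E\Lambda\ge c\,\frac nT\sqrt T=c\,\delta\sqrt{\log T}.\qquad∎$$

### Proof 5 (Theorem 4.2)

**Reduction to a random walk.** Call an instance *resolved* once its label has been seen. The expected number of correct predictions is $T/2$ plus half the expected number of resolved instances.

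List the instances in the order in which they receive head 2. Let $H_n$ be the number that head 2 leaves unresolved among the first $n$, and put $S_n=n+H_n$. If $N$ instances receive head 2 in all, Wald's identity gives $\mathbb EH_N=\mathbb EN/2$.

Since $\min(a,b)\le(a+2b-|a-b|)/3$, the number of resolved instances is at most
$$N-H_N+\min(H_N,T-N)\le\frac{2T+(N-2H_N)-|S_N-T|}{3}.$$
An unrestricted schedule can resolve instances one by one while at least two units of budget remain. It ends with $S_N\ge T-1$, so it resolves at least $2(T-1)/3$ instances on average. Therefore
$$\mathrm{Reg}\ge\tfrac16\,\mathbb E|S_N-T|-\tfrac13.\tag{11}$$

Let $f_k(w)$ be the infimum of $\mathbb E|S_N-w|$ over rules that sample the infinite walk in $k$ stages of adaptively chosen sizes. An $r$-sweep schedule calls head 2 at most $r$ times, so $\mathbb E|S_N-T|\ge f_r(T)$.

**A recursion.** For large $w$ we have $f_1(w)\ge c\sqrt w$. Indeed, a stage of size $n\le w/4$ misses $w$ by at least $w/2$. A larger stage has $\mathbb E|S_n-w|\ge\frac12\mathbb E|S_n-S_n'|\ge c\sqrt n$, where $S_n'$ is an independent copy.

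Let $\varphi(w)=\varepsilon\sqrt{w\log w}$ for a small absolute constant $\varepsilon$. We claim that, for $k\ge2$ and large $w$,
$$f_k(w)\ge\min\Big\{w^{0.4},\ \big(1-w^{-3\varepsilon^2}\big)\inf_{w'\ge\varphi(w)}f_{k-1}(w')\Big\}.\tag{12}$$
Condition on the size $n$ of the first stage, and put $n_0=\lceil\frac23(w-2\varphi(w))\rceil$.

If $n<n_0$, then $\mathbb ES_n\le w-2\varphi(w)$. Hoeffding's inequality gives $\mathbb P(w-S_n<\varphi(w))\le w^{-3\varepsilon^2}$, which yields the second term of (12).

If $n\ge n_0$, then $S_N\ge S_{n_0}$. By (F3), $S_{n_0}\ge w+\sqrt w$ with probability at least $w^{-0.1}$ when $\varepsilon$ is small. This yields the first term.

**Iteration.** After decreasing $c$, the theorem is trivial when $t_r$ is below a fixed constant. So assume that $t_r$ is large. Let $a_0=T$ and $a_k=\varphi(a_{k-1})$. By induction on $k\le r$,
$$a_k\ge\varepsilon^2t_kL_k^{1-2^{-k}}.$$
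The inductive step uses $L_{k-1}\ge L_k$ and $\log a_{k-1}\ge\log(\varepsilon^2t_k^2)\ge L_k$.

All these $a_k$ are therefore large, and $a_{k+1}\le a_k^{0.8}$. This gives $a_k^{0.4}\ge\sqrt{a_{r-1}}$ for $k\le r-2$. It also gives $\sum_{k<r}a_k^{-3\varepsilon^2}\le1/2$, since the $a_k$ grow doubly exponentially as $k$ decreases. As $\varphi$ is increasing, applying (12) $r-1$ times yields
$$f_r(T)\ge c\sqrt{a_{r-1}}\ge c\,\varepsilon\,\psi_r(T).$$
Together with (11), this proves the theorem. ∎
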